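\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\Nw}{\mathcal{N}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A short martingale proof for the replicator dynamics\\ of a financial network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the financial network of Saha and Kavitha, in which new and existing agents choose between a risky and a less risky strategy by comparing sampled returns. As in their work, the returns are given by their large-network limits, and senior debt can be paid even after a shock. Their main theorem covers parameter regimes in which the fraction of less risky agents drifts away from a single point. It uses an ordinary differential equation (ODE) to conclude that this fraction converges almost surely to a pure strategy. We give a short proof with no ODE: the positive and negative parts of the displacement from the repelling point are bounded submartingales once the population is large. One further supermartingale identifies the limit. For a fixed initial fraction other than the repelling point, the limit differs from the ODE prediction with probability exponentially small in the initial population. When the ODE has a single attractor, the two can differ only if the favoured group dies out in finitely many rounds. An example shows that this exception, which the original statement omits, is necessary.

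\medskip\noindent
\textbf{Keywords:} Replicator dynamics, Financial network, Submartingale, Urn process, Extinction.

\noindent\textbf{JEL Classification:} C73, G11
\end{abstract}

\section{Introduction}

We consider agents who lend to one another and invest over repeated rounds. Some hold safe assets, while the others borrow in order to hold risky ones. Losses spread through unpaid debts (\cite{EN,AOT}), so the return of each strategy depends on how many agents use it. The agents in turn imitate those who appear to have done better. The question is which strategies survive.

Saha and Kavitha studied this question in \cite{SK20} for agents who choose once, on arrival. In \cite{SK} they allowed random numbers of arrivals, switching by existing agents and erroneous observations. Their main result, \cite[Theorem 2]{SK}, gives three parameter regimes in which the fraction $\eps_t$ of less risky agents converges almost surely to a pure strategy. The financial part of their proof solves the clearing equation in three default regimes and finds a threshold by a case study of two quadratics \cite[Lemmas 1, 4, 5]{SK}. The probabilistic part adds a second coordinate for population growth, bounds a bias term, proves equicontinuity of interpolated paths, solves a discontinuous ODE, and applies a stochastic approximation theorem from \cite{KY}.

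This paper shortens both parts, under the same assumptions. The threshold exists because four ratios of affine functions are monotone. For the dynamics we compute the one-step drift exactly, so no bias term or second coordinate arises. In all three regimes the drift points away from one point $a\in[0,1]$ once the population is large. By Jensen's inequality, $(\eps_t-a)^+$ and $(\eps_t-a)^-$ are then bounded submartingales. Hence $\eps_t$ converges and its total drift is finite, which forces the limit to be $0$ or $1$. The discontinuity of the drift needs no attention.

A second short argument tells which limit occurs. Here the statement in \cite{SK} needs a correction: switching can wipe out the group that the ODE favours. We prove that, when the ODE has one attractor, this is almost surely the only way to miss it.

We know of no other proof of the theorem, but the tools have a history. Urns with a general sampling function go back to Hill, Lane and Sudderth \cite{HLS}, and evolutionary urns with extinction are studied in \cite{BST}. The usual one-dimensional theory (\cite{Pem,Ren}) uses separate arguments for intervals of nonzero drift, unstable interior points and unstable endpoints; see \cite[Lemma 2, Theorems 2 and 3]{Ren}. Game dynamics with discontinuities have recently been studied in \cite{VDKR}.

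The closest earlier argument is that of Lamberton, Pag\`es and Tarr\`es \cite[Proposition 2]{LPT} for the two-armed bandit algorithm. There the drift has one sign, the process is a bounded submartingale, and summability of the drift gives a limit in $\{0,1\}$. Our convergence proof is a two-sided version of theirs. Absolute values are used as submartingales for competing urns in \cite{PSV}. The exponential supermartingale is the classical gambler's ruin device, used for learning models by Norman \cite{Nor}. Excluding a limit by L\'evy's zero--one law is also standard (e.g., \cite[Lemma 5]{Ren}). None of these papers is needed to follow the proofs.

\head{Organization:} Sections \ref{sec:model} and \ref{sec:asym} recall the model and state the threshold property. Section \ref{sec:dyn} computes the drift and states the theorem, and Section \ref{sec:limit} compares it with the statement in \cite{SK}. The two proofs are in the Appendix.

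\section{Finance Network}\label{sec:model}

The model is that of \cite{SK}. Every agent starts each round with wealth $w>0$. Consider a round in which a fraction $\eps\in(0,1)$ of the agents forms the less risky group $G_1$, and the rest form the risky group $G_2$.

\head{Two strategies:} An agent of $G_1$ places $w\eps$ in a safe asset with interest rate $r_s$, and lends the remainder to $G_2$ at rate $r_b$. An agent of $G_2$ lends a fraction $\alpha\in(0,1)$ of its own and borrowed funds within $G_2$. It places the remainder, $w(1+\eps)$, in a risky asset.

\head{Liabilities and shocks:} The debt $y$ of a risky agent and the proceeds $K$ of its investment are
\[
y=\frac{w(\alpha+\eps)(1+r_b)}{1-\alpha},\qquad
K=\begin{cases} w(1+\eps)(1+u)&\text{with probability }\delta,\\
w(1+\eps)(1+d)&\text{with probability }1-\delta,\end{cases}
\]
where $0<\delta<1$. Every agent also has a senior debt $v$, which is paid first. As in \cite{SK20,SK}, we assume throughout that
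\begin{equation}\label{eq:ass}
d<r_s\le r_b<u,\qquad 0\le v\le w(1+d).
\end{equation}

\section{Asymptotic approximation}\label{sec:asym}

Write $x^\pm=\max\{\pm x,0\}$. In the large-network limit, the mean repayment $\bar x$ of a risky agent solves
\begin{equation}\label{eq:clear}
\bar x=E\big[\min\{(K+c\bar x-v)^+,\,y\}\big],\qquad c=\frac{\alpha(1+\eps)}{\alpha+\eps}<1 .
\end{equation}
The right side is a contraction in $\bar x$, so there is exactly one solution, and it lies in $[0,y]$. The returns in the two groups are
\begin{equation}\label{eq:ret}
R^1=\Big(w\eps(1+r_s)+\frac{(1-\alpha)(1-\eps)}{\alpha+\eps}\,\bar x-v\Big)^+,\qquad
R^2=(K+c\bar x-v-y)^+ .
\end{equation}
The dynamics of \cite{SK} are defined through these limiting returns, so \eqref{eq:clear}--\eqref{eq:ret} are part of the model. They enter only through $q_\eps:=P(R^1\ge R^2)$. The next lemma is the part of \cite[Theorem 1]{SK} that is needed (a direct proof is in the Appendix).

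\begin{lemma}\label{lem:q}
Assume \eqref{eq:ass}. Then $q_\eps\in\{1-\delta,1\}$ for all $\eps\in(0,1)$. If $\delta\ge1/2$, there is an $\bar\eps\in[0,1]$ such that, on $(0,1)$, $q_\eps=1-\delta$ for $\eps<\bar\eps$ and $q_\eps=1$ for $\eps\ge\bar\eps$.
\end{lemma}

The values $q_0$ and $q_1$ will always be multiplied by zero; set them equal to $1$.

\section{Financial Replicator Dynamics}\label{sec:dyn}

In round $t$ there are $n(t)$ agents, of whom $n_1(t)$ are in $G_1$. Let $\eps_t=n_1(t)/n(t)$. The initial values $n_0=n(0)$ and $\eps_0\in(0,1)$ are fixed. Let $\G_t$ be the history up to the start of round $t$, and write $E_t=E[\,\cdot\mid\G_t]$.

\head{Dynamics:} After round $t$, $\Nw_t$ new agents arrive and $\Sw_t$ existing agents review their strategy. The pair $(\Nw_t,\Sw_t)$ is independent of $\G_t$ and has the law of a fixed pair $(\Nw,\Sw)$, where $\Nw$ is bounded and $E[\Nw]>0$. Since $\Sw_0\le n_0$, the variable $\Sw$ is automatically bounded. Fix $M$ with $\Nw+\Sw\le M$.

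A new agent samples two agents uniformly. A reviewing agent, itself uniformly chosen, pairs up with one uniformly sampled agent. If the pair shares a strategy, the deciding agent takes that strategy. Otherwise it takes the one with the better return, with ties going to $G_1$. The comparison is read correctly with probability $b_n$ by a new agent and $b_s$ by a reviewing agent, and is reversed otherwise.

Let $J_i$ be the indicator that the $i$-th new agent joins $G_1$. Let $H_j\in\{-1,0,1\}$ be the change in $n_1$ caused by the $j$-th reviewing agent. Put $h_t=\eps_t(1-\eps_t)$ and $\hat q(b)=bq_{\eps_t}+(1-b)(1-q_{\eps_t})$. Given $\G_t$, $\Nw_t$ and $\Sw_t$,
\begin{equation}\label{eq:rules}
\begin{gathered}
P(J_i=1)=\eps_t^2+2h_t\,\hat q(b_n),\\
P(H_j=1)=h_t\,\hat q(b_s),\qquad P(H_j=-1)=h_t\,(1-\hat q(b_s)).
\end{gathered}
\end{equation}
In particular, the fractions $0$ and $1$ are absorbing. We need no independence between the decisions made in one round.

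\head{Analysis:} The increment of the fraction is
\begin{equation}\label{eq:inc}
\Delta_t:=\eps_{t+1}-\eps_t=\frac{1}{n(t)+\Nw_t}\Big(\sum_{i=1}^{\Nw_t}(J_i-\eps_t)+\sum_{j=1}^{\Sw_t}H_j\Big).
\end{equation}
By \eqref{eq:rules}, each summand has conditional mean $h_t(2\hat q(b)-1)=h_t(2b-1)(2q_{\eps_t}-1)$, with $b=b_n$ or $b=b_s$. Averaging over $(\Nw_t,\Sw_t)$ gives the exact drift
\begin{equation}\label{eq:drift}
\mu_t:=E_t[\Delta_t]=\gamma(n(t))\,(2q_{\eps_t}-1)\,h_t,\qquad
\gamma(n):=E\Big[\frac{(2b_n-1)\Nw+(2b_s-1)\Sw}{n+\Nw}\Big].
\end{equation}
Define $\beta:=(2b_n-1)E[\Nw]+(2b_s-1)E[\Sw]$. The theorem of \cite{SK} covers the following regimes, listed in \cite[Corollary 1]{SK}.\footnote{The wording of case (c) there does not exclude $\beta=0$. It has to be excluded, since the ODE then leaves the fraction constant.} To each we attach a \emph{repelling point} $a$.
\begin{enumerate}
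\item[(a)] $\beta>0$ and $\delta>1/2$. Put $a=\bar\eps$.
\item[(b)] $\beta<0$, $\delta>1/2$ and $\bar\eps\in\{0,1\}$. Put $a=1-\bar\eps$.
\item[(c)] $\beta\ne0$ and $\delta<1/2$. Put $a=0$ if $\beta>0$, and $a=1$ if $\beta<0$.
\end{enumerate}
By Lemma \ref{lem:q}, in every regime $\beta(2q_\eps-1)$ is negative on $(0,a)$ and positive on $(a,1)$, and $|2q_\eps-1|\ge|2\delta-1|$. Set
\[
n_*=\frac{2M^2}{|\beta|},\qquad \rho=\frac{|\beta(2\delta-1)|}{2},\qquad \lambda=\frac{\rho}{3M^2}.
\]
We have $|n\gamma(n)-\beta|\le M\,E[\Nw/(n+\Nw)]\le M^2/n$, which is at most $|\beta|/2$ for $n\ge n_*$. So \eqref{eq:drift} yields
\begin{equation}\label{eq:key}
(\eps_t-a)\,\mu_t\ge0\quad\text{and}\quad|\mu_t|\ge\frac{\rho\,h_t}{n(t)}\qquad\text{whenever }n(t)\ge n_*.
\end{equation}

Finally, let $\eps^*=1$ if $\eps_0\ge a$, and $\eps^*=0$ otherwise. This is the ODE limit listed in \cite[Corollary 1]{SK}; for us it is only notation. The main result follows from \eqref{eq:key} (see the Appendix).

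\begin{thm}\label{thm:main}
Assume \eqref{eq:ass} and one of (a), (b), (c).
\begin{enumerate}
\item[i)] Almost surely, $\eps_t$ converges to a limit $\eps_\infty\in\{0,1\}$.
\item[ii)] Let $a\in\{0,1\}$, so that $\eps^*=1-a$. Almost surely, either $\eps_\infty=\eps^*$, or $\eps_t=a$ from some finite round onwards. If there is no switching ($\Sw=0$), then $\eps_\infty=\eps^*$ almost surely.
\item[iii)] If $n_0\ge n_*$, then $P(\eps_\infty\ne\eps^*)\le\exp(-\lambda n_0|\eps_0-a|)$.
\end{enumerate}
\end{thm}

\head{Remarks:} i) As in \cite{SK}, the probabilities \eqref{eq:rules} allow a reviewing agent to sample itself. Forbidding this multiplies $P(H_j=\pm1)$ by $n(t)/(n(t)-1)\le2$. We still have $n\gamma(n)\to\beta$, and only the value of $n_*$ changes. ii) If there are no arrivals, then $\gamma(n)=\beta/n$, and the same proof works with $n_*=1$.

\section{Limit points and extinction}\label{sec:limit}

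According to \cite[Theorem 2]{SK}, in regimes (a)--(c) the fraction converges almost surely to the limit points of the ODE. When $0<a<1$, these points are $0$ and $1$, and the assertion is part (i) above. When $a\in\{0,1\}$, every interior ODE solution tends to $1-a$. Part (ii) gives exactly this limit, unless the favoured group becomes extinct.

If the assertion is read as ``$\eps_\infty=\eps^*$ almost surely'', with no exception, then it is false in each of the three regimes.

\head{Example:} Take $\Nw=\Sw=1$ and $b_n=b_s\in(0,1)\setminus\{1/2\}$, and let the two agents decide independently. Either sign of $\beta$ can be obtained in this way. Fix one of the groups. By \eqref{eq:rules}, as long as both groups are nonempty, there is positive probability that the reviewing agent leaves this group and the new agent joins the other. So with positive probability the group is empty within $n_0$ rounds, and it then stays empty. Thus both $0$ and $1$ are limits with positive probability, for every $\eps_0\in(0,1)$.

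\medskip
The proof in \cite{SK} misses this event because it takes all of $[0,1]$ as the domain of attraction, although a repelling endpoint is a rest point of the ODE. By part (iii), the ODE prediction is nevertheless reliable for a large initial network that starts away from $a$.

\section{Conclusions}

In the regimes (a)--(c), convergence to a pure strategy follows from the sign and size of the one-step drift, as recorded in \eqref{eq:key}. The same two facts, with a second-moment bound, identify the limit up to extinction when there is one attractor, and with high probability when there are two and the initial network is large and away from the threshold. We have not treated the mixed limit conjectured in \cite{SK}, or the variant studied there in which defaulters leave.

\section{Appendix}

Besides Jensen's inequality, we use two textbook facts (\cite[Chapters 11 and 14]{Wil}). A bounded submartingale converges almost surely. For $F\in\sigma(\bigcup_k\G_k)$, we have $P(F\mid\G_k)\to1_F$ almost surely (L\'evy's zero--one law).

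\head{Proof of Lemma \ref{lem:q}:} Write the mean shortfall as $y-\bar x=(\alpha+\eps)s$, with $s\ge0$, and put
\begin{align*}
A&=w(1+u)-v+w(u-r_b)\eps, & B&=v-w(1+d)+w(r_b-d)\eps,\\
C&=w(1+r_b)-v-w(r_b-r_s)\eps, & D&=\alpha\delta+(1-\alpha+\alpha\delta)\eps.
\end{align*}
By \eqref{eq:ass}, both coefficients are positive in each of the affine functions $A$, $D$,
\[
A-C=w(u-r_b)+w(u-r_s)\eps\quad\text{and}\quad B+C=w(r_b-d)+w(r_s-d)\eps.
\]
Since $K\ge v$ and $(1-c)y=w\eps(1+r_b)$, equations \eqref{eq:clear}--\eqref{eq:ret} become
\begin{gather}
(\alpha+\eps)s=\delta\big(\alpha(1+\eps)s-A\big)^++(1-\delta)\big(\alpha(1+\eps)s+B\big)^+,\label{eq:s}\\
R^1=\big(C-(1-\alpha)(1-\eps)s\big)^+,\notag\\
R^2_u=\big(A-\alpha(1+\eps)s\big)^+,\qquad R^2_d=\big(-B-\alpha(1+\eps)s\big)^+,\notag
\end{gather}
where $R^2_u$ and $R^2_d$ are the values of $R^2$ at the rates $u$ and $d$.

If $B>0$, then $R^2_d=0\le R^1$. If $B\le0$, the unique solution of \eqref{eq:s} is $s=0$, and $R^2_d=-B<C=R^1$. Hence $q_\eps=1-\delta$ if $R^2_u>R^1$, and $q_\eps=1$ otherwise. This proves the first claim.

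Now let $\delta\ge1/2$. The inequality $R^2_u>R^1$ holds if and only if
\begin{equation}\label{eq:two}
\alpha(1+\eps)s<A\quad\text{and}\quad(2\alpha-1+\eps)s<A-C.
\end{equation}
Deleting the first term on the right of \eqref{eq:s} leaves another contraction equation, whose unique solution is $\sigma=(1-\delta)B^+/D$. If either $s$ or $\sigma$ satisfies the first inequality in \eqref{eq:two}, then it solves both equations, so $s=\sigma$. We may therefore replace $s$ by $\sigma$ in \eqref{eq:two}, which becomes
\begin{equation}\label{eq:ratios}
\alpha(1-\delta)\,\frac{B^+}{D}\cdot\frac{1+\eps}{A}<1
\quad\text{and}\quad
(1-\delta)\,\frac{B^+}{A-C}\cdot\frac{(2\alpha-1+\eps)^+}{D}<1 .
\end{equation}
A ratio $(p+p'\eps)^+/(r+r'\eps)$ with $r,r'>0$ is nondecreasing if $p'r-pr'\ge0$. This holds for the two ratios with numerator $B^+$, where $p\le0<p'$. For the other two, $p'r-pr'$ equals
\[
w(1+r_b)-v>0\qquad\text{and}\qquad(1-\alpha)\big(1-2\alpha(1-\delta)\big)>0
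\]
respectively. So both left sides in \eqref{eq:ratios} are continuous and nondecreasing in $\eps$. The subset of $(0,1)$ on which \eqref{eq:ratios} holds is thus an interval $(0,\bar\eps)$, possibly empty. \eop

\head{Proof of Theorem \ref{thm:main}:} Fix $k$, work on the event $\{n(k)\ge n_*\}\in\G_k$, and let $t\ge k$, so that \eqref{eq:key} applies. As $k$ grows, these events increase to an event of probability one, because $E[\Nw]>0$.

\head{Proof of part (i):} By \eqref{eq:key}, $\eps_t-a$ and $\mu_t$ never have opposite signs. So Jensen's inequality gives, for either choice of sign,
\[
E_t\big[(\eps_{t+1}-a)^\pm\big]\ \ge\ (\eps_t-a+\mu_t)^\pm\ =\ (\eps_t-a)^\pm+\mu_t^\pm .
\]
Thus $(\eps_t-a)^+$ and $(\eps_t-a)^-$ are submartingales with values in $[0,1]$. Both converge, so $\eps_t$ has a limit $\eps_\infty$. Taking expectations and summing over $t$ and both signs gives $E_k\sum_{t\ge k}|\mu_t|\le2$. By \eqref{eq:key} and $n(t)\le n_0+Mt$,
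\[
\sum_{t\ge k}\frac{\eps_t(1-\eps_t)}{n_0+Mt}<\infty\quad\text{almost surely.}
\]
The harmonic series diverges, so $\eps_\infty(1-\eps_\infty)=0$.

\head{Proof of parts (ii) and (iii):} There are at most $M$ summands in \eqref{eq:inc}, each of absolute value at most $1$. By \eqref{eq:rules}, given $\G_t$, $\Nw_t$ and $\Sw_t$,
\[
E|J_i-\eps_t|=2h_t+(1-2\eps_t)(2\hat q(b_n)-1)h_t\le3h_t,\qquad E|H_j|=h_t.
\]
Hence $|\Delta_t|\le M/n(t)$ and $E_t[\Delta_t^2]\le3M^2h_t/n(t)^2$. Put $\theta=\lambda n(k)\le\lambda n(t)$. Using $\rho\le M$ and \eqref{eq:key}, we get
\[
\theta|\Delta_t|\le1,\qquad\theta E_t[\Delta_t^2]\le|\mu_t|.
\]

Let $f(x)=\min\{1,e^{-\theta(x-a)}\}$. If $\eps_t\le a$, then $f(\eps_{t+1})\le1=f(\eps_t)$. If $\eps_t>a$, then $\mu_t\ge0$, and the inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives
\[
E_t[f(\eps_{t+1})]\le f(\eps_t)\,E_t[e^{-\theta\Delta_t}]\le f(\eps_t)\big(1-\theta\mu_t+\theta^2E_t[\Delta_t^2]\big)\le f(\eps_t).
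\]
So $f(\eps_t)$ is a supermartingale, and $E_k[f(\eps_\infty)]\le f(\eps_k)$ by bounded convergence. Since $f\ge0$ and $f(0)=1$, this proves the first of the bounds
\begin{equation}\label{eq:ruin}
P(\eps_\infty=0\mid\G_k)\le e^{-\lambda n(k)(\eps_k-a)^+},\qquad
P(\eps_\infty=1\mid\G_k)\le e^{-\lambda n(k)(\eps_k-a)^-}.
\end{equation}
The second follows on replacing $\eps_t$ and $a$ by $1-\eps_t$ and $1-a$. Taking $k=0$ gives part (iii).

For part (ii), let $a=0$; the case $a=1$ is symmetric. By \eqref{eq:ruin}, almost surely $P(\eps_\infty=0\mid\G_k)\le e^{-\lambda n_1(k)}$ for all large $k$. On $\{\eps_\infty=0\}$ the left side tends to $1$ by L\'evy's law, so the integer $n_1(k)$ is eventually $0$. Without switching this cannot happen, since $n_1(k)\ge n_1(0)\ge1$. \eop

\end{document}
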